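\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Regret Analysis for Hybrid Combinatorial Multi-armed Bandits
with Probabilistically Triggered Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

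\begin{document}
\maketitle

\begin{abstract}
Hybrid CUCB is an algorithm for combinatorial bandits with probabilistically
triggered arms that can make use of biased offline data. Zhou, Zhang, Chen and
Kong proved that its regret is at most the usual online bound minus a saving
determined by the size and bias of the data. Their proof distinguishes several
regimes of bias and sample size, and one of their gap-independent bounds needs a
further argument about an integer program and a linear program. We give a short,
self-contained proof that needs none of this. We use the offline data only to
put one fixed cap on the overestimate of each arm. The cost of an arm is then
controlled by the integral of $x^{-2}$ from a tolerance up to that cap, and the
saving is the boundary term at the cap. The gap-dependent theorem and both
gap-independent bounds follow from three choices of the tolerance, for the same
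algorithm, under the same assumptions, and with smaller constants.
\end{abstract}

\section{Introduction}

In combinatorial multi-armed bandits with probabilistically triggered arms
(CMAB-T), each action reveals the outcomes of a random set of base arms. The
model covers influence maximization and learning to rank, among other problems
\citep{chen2016,wang2017}. In its \emph{hybrid} version (H-CMAB-T), introduced
by \citet{zhou2025}, the learner also holds offline samples whose means may
differ from the online means. Their algorithm, hybrid CUCB, scores each arm by
the smaller of two upper confidence bounds. One uses the online samples alone,
and the other pools them with the offline samples.

The main theorem of \citet{zhou2025} is a gap-dependent regret bound with an
explicit saving for each arm. Its proof first asks whether the bias of the arm
is below a threshold. If so, it asks whether the effective offline sample is
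large, and if that sample is small, whether the online sample is large. The
answers are encoded in two piecewise allocation functions, which have different
cutoffs and are summed separately. One of their two gap-independent bounds comes
from the same allocation. The other has its own proof, with two lemmas on the
optimizers of an integer program and a linear program. We ask two questions:

\textit{(1) Can the saving be derived without deciding when the offline data is
reliable?}

\textit{(2) Can a single estimate give all three bounds?}

The answer to both is yes.

\textbf{A Fixed Cap.}
With high probability, an arm that has been observed $n$ times online is
overestimated by at most
\[
\min\{c/\sqrt n,\ u_i\}.
\]
Here $c$ is of order $\sqrt{\log(mT)}$, and the cap $u_i$ is the accuracy that
the offline samples provide on their own. The first quantity does not involve
the offline data, and the second does not involve $n$. We therefore never follow
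the interaction of the two sample sizes, which is the source of the cases in the
earlier proof.

\textbf{One Integral.}
This minimum exceeds a level $x$ for at most $c^2/x^2$ values of $n\ge1$, and it
never exceeds $u_i$. Its total excess over a tolerance $\varepsilon<u_i$ is thus
at most
\[
\int_\varepsilon^{u_i}\frac{c^2}{x^2}\,dx
=\frac{c^2}{\varepsilon}-\frac{c^2}{u_i}.
\]
The first term is the cost of learning online, and the second is the saving.

\textbf{Regret Bounds.}
A tolerance proportional to the gap gives the main theorem of \citet{zhou2025}.
Two constant tolerances give their two gap-independent bounds. We also prove the
concentration estimate, the per-round regret inequality and the bound for
failure events, which the earlier proof takes from other papers. The only
outside result we use is Hoeffding's lemma.

\section{Related Work}

\textbf{Online Bandits.}
CMAB-T is due to \citet{chen2016}, and the smoothness condition below to
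\citet{wang2017}. We keep two short steps from this literature, both of which
\citet{zhou2025} also use. The first is the reverse amortization of
\citet{wang2017}, which absorbs all errors below an adjustable threshold into
half of the gap. The second is the triggering probability equivalence of
\citet{liu2023}, which replaces a triggering probability by an indicator under
the expectation. The clipping method of \citet{simchowitz2019} is a relative of
the first step. Summing confidence widths by counting how often they exceed each
level is also a familiar idea; see \citet{russo2013}, and see
\citet{perrault2020} for related counting and integration arguments in
semi-bandits.

\textbf{Offline Bandits.}
\citet{liu2025} study how to choose a combinatorial action from logged data
alone, under coverage conditions on the data. No coverage condition is needed
here.

\textbf{Hybrid Bandits.}
\citet{shivaswamy2012} analyze bandits with unbiased historical samples. For
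biased samples, the minimum of two confidence bounds, the discrepancy $\omega_i$
and the linear program behind the gap-independent bound originate with
\citet{cheung2024}. The extended version of their paper also treats
combinatorial bandits. Linear models have since been studied by \citet{han2026}
and \citet{zhou2026}. The closest work is \citet{zhou2025}, which contains the
only earlier proof that we know of for the bounds considered here. The estimate
that we call the cap already occurs in one subcase of that proof (Appendix~B,
Case~1, item~1), where it disposes of arms with abundant offline data. Our
contribution is to show that this estimate, used as a limit of integration,
accounts for the whole saving in every regime.

\section{Problem Setup}

We work in the model of \citet{zhou2025}. Throughout, $x_+=\max\{x,0\}$,
$1/0=\infty$ and $1/\infty=0$.

There are $m$ base arms and a set $\mathcal S$ of actions. In round $t$ the
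learner chooses $S_t\in\mathcal S$. A fresh outcome $X^{(t)}\in[0,1]^m$ is drawn
from a distribution $D^{\on}$ with mean vector $\mu$, and a set
$\tau_t\subseteq[m]$ is drawn from a triggering distribution
$D^{\mathrm{trig}}(S_t,X^{(t)})$. The learner observes $X_i^{(t)}$ for
$i\in\tau_t$ and earns a nonnegative reward with mean $r_{S_t}(\mu)$.

Let $p_i^S$ be the probability that action $S$ triggers arm $i$ under $D^{\on}$.
Let $\cF_t$ be generated by the offline data, the history before round $t$, and
$S_t$. Then $\Pr(i\in\tau_t\mid\cF_t)=p_i^{S_t}$. The model's
\emph{identifiability assumption} says that, given $\cF_t$ and $i\in\tau_t$, the
outcome $X_i^{(t)}$ still has mean $\mu_i$. Put $\tilde S=\{i:p_i^S>0\}$ and
$K=\max_S|\tilde S|$. We take $K\ge1$, since otherwise there is nothing to
learn.

\textbf{Bias control.}
Before round $1$, the learner receives a fixed number $N_i\ge0$ of independent
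$[0,1]$-valued samples of each arm $i$, with mean $\mu_i^{\off}$. It also knows
bounds $V_i\ge|\mu_i^{\off}-\mu_i|$. The discrepancy of arm $i$ is
\[
\omega_i=V_i+\mu_i^{\off}-\mu_i\ \ge\ 0 .
\]

\textbf{Approximation oracle.}
For $\nu\in[0,1]^m$, let $\opt_\nu=\sup_S r_S(\nu)<\infty$. On input $\nu$, an
$(\alpha,\beta)$-approximation oracle returns an action $S$ that satisfies
$r_S(\nu)\ge\alpha\opt_\nu$ with probability at least $\beta$. Here
$\alpha,\beta\in(0,1]$.

\begin{definition}[Approximation regret]
The $(\alpha,\beta)$-approximation regret after $T$ rounds is
\[
\Reg(T)=\alpha\beta\,T\opt_\mu-\E\sum_{t=1}^T r_{S_t}(\mu).
\]
\end{definition}

The rewards satisfy two standard conditions. As in the earlier analyses, they
are applied to the vectors handed to the oracle, so we state them on $[0,1]^m$.

\begin{condition}[Monotonicity]\label{cond:mono}
If $\nu\le\nu'$ coordinatewise, then $r_S(\nu)\le r_S(\nu')$ for every $S$.
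\end{condition}

\begin{condition}[1-norm TPM bounded smoothness]\label{cond:tpm}
There is $B>0$ such that
$|r_S(\nu)-r_S(\mu)|\le B\sum_i p_i^S|\nu_i-\mu_i|$ for every $S$ and $\nu$.
\end{condition}

\section{The Hybrid CUCB Algorithm}

Algorithm~\ref{alg} restates the algorithm of \citet{zhou2025}. Let $T_{i,t-1}$
be the number of online observations of arm $i$ before round $t$, and let
$\hat\mu^{\on}_{i,t}$ be their average. Let $\hat\mu_i^{\off}$ be the average of
the offline samples. An empty average is $0$. The two indices are
\begin{align*}
\UCB_t(i)&=\hat\mu^{\on}_{i,t}+\sqrt{\frac{2L_t}{T_{i,t-1}}},
\qquad\text{where } L_t=\log(4mt^3),\\
\UCB^{\mathrm S}_t(i)&=
\frac{N_i(\hat\mu_i^{\off}+V_i)+T_{i,t-1}\,\hat\mu^{\on}_{i,t}}{N_i+T_{i,t-1}}
+\sqrt{\frac{2L_t}{N_i+T_{i,t-1}}}.
\end{align*}
An index based on no samples is $+\infty$.

\begin{algorithm}[h]
\caption{Hybrid CUCB \citep{zhou2025}}\label{alg}
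\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State $\bar\mu_{i,t}\gets\min\{\UCB_t(i),\UCB_t^{\mathrm S}(i),1\}$ for each
$i\in[m]$
\State $S_t\gets\mathrm{Oracle}(\bar\mu_t)$, where
$\bar\mu_t=(\bar\mu_{1,t},\dots,\bar\mu_{m,t})$
\State Play $S_t$ and record $X_i^{(t)}$ for each $i\in\tau_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We state the gap-dependent bound first and the gap-independent bound second.
Both are proved in the appendix. Set
\[
L=\log(4mT^3),\qquad c=2\sqrt{2L},\qquad u_i=\omega_i+\frac{c}{\sqrt{N_i}} .
\]
We call $u_i$ the \emph{cap} of arm $i$. It is infinite when $N_i=0$.

\subsection{Gap-Dependent Bound}

\begin{definition}[Gap; \citealp{wang2017}]
Let $\Delta_S=(\alpha\opt_\mu-r_S(\mu))_+$. Let $\Delta^i_{\min}$ and
$\Delta^i_{\max}$ be the infimum and supremum of $\Delta_S$ over the actions
with $p_i^S>0$ and $\Delta_S>0$. If there is no such action, they are $\infty$
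and $0$, respectively. Put $\Delta_{\max}=\max_i\Delta^i_{\max}$.
\end{definition}

\begin{theorem}[Gap-Dependent Regret Bound]\label{thm:dep}
Under Conditions~\ref{cond:mono} and~\ref{cond:tpm}, hybrid CUCB satisfies
\begin{align}
\Reg(T)
&\le 16BL\sum_{i\in[m]}\left(\frac{2BK}{\Delta^i_{\min}}-\frac1{u_i}\right)_+
+3Bm \label{eq:dep-cap}\\
&\le\sum_{i\in[m]}\left(\frac{32B^2KL}{\Delta^i_{\min}}-4B\sqrt{2N_i'L}\right)_+
+3Bm, \label{eq:dep}
\end{align}
where $N_i'=N_i\bigl(1-2BK\omega_i/\Delta^i_{\min}\bigr)_+^2$. The bounds are
read as $\infty$ if some $\Delta^i_{\min}$ is zero.
\end{theorem}

Theorem~1 of \citet{zhou2025} is the bound
\begin{equation}\label{eq:source}
\Reg(T)\le\sum_{i\in[m]}
\left(\frac{64\sqrt2\,B^2KL}{\Delta^i_{\min}}-8B\sqrt{2N_i'L}\right)_+
+4Bm+\frac{\pi^2}{6}\Delta_{\max},
\end{equation}
with the same $N_i'$. Each summand of \eqref{eq:dep} is at most half of the
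corresponding summand of \eqref{eq:source}, and the additive term is smaller.
Hence Theorem~\ref{thm:dep} implies \eqref{eq:source} for every instance and
every $T$.

The form \eqref{eq:dep-cap} shows where the saving comes from. Arm $i$ has to be
learned to accuracy $\Delta^i_{\min}/(2BK)$, and the offline data supplies
accuracy $u_i$. The learner pays for the difference of the reciprocals.

\subsection{Gap-Independent Bound}

Theorem~2 of \citet{zhou2025} states that
$\Reg(T)\le\min\{\psi,\gamma\}+4Bm+\frac{\pi^2}{6}\Delta_{\max}$, where
\begin{align*}
\psi&=8B\sqrt{2L}\,\Biggl(\sum_{i\in[m]}
\Bigl(\sqrt{KT/m}-\sqrt{N_i''}\Bigr)_++\sqrt{mKT}\Biggr),
& N_i''&=N_i\Biggl(1-\frac{\omega_i}{4\sqrt2}\sqrt{\frac{KT}{mL}}\Biggr)_+^2,\\
\gamma&=16BKT\sqrt{2L/\tau_*}+BKT\omega_{\max},
& \omega_{\max}&=\max_i\omega_i .
\end{align*}
Here $\tau_*$ is the largest integer $\tau\ge0$ for which there are integers
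$n(i)\ge0$ with $\tau\le N_i+n(i)$ for all $i$ and $\sum_i n(i)\le KT$. Both
bounds follow by evaluating one function.

\begin{theorem}[Gap-Independent Regret Bound]\label{thm:indep}
Under Conditions~\ref{cond:mono} and~\ref{cond:tpm}, hybrid CUCB satisfies
$\Reg(T)\le\inf_{\varepsilon>0}\Phi(\varepsilon)+2Bm$, where
\[
\Phi(\varepsilon)=BKT\varepsilon
+8BL\sum_{i\in[m]}\left(\frac1\varepsilon-\frac1{u_i}\right)_+ .
\]
Moreover, $\inf_{\varepsilon>0}\Phi(\varepsilon)\le\min\{\psi/2,\gamma\}$.
\end{theorem}

The infimum can be much smaller than both $\psi$ and $\gamma$. Suppose that
$\omega_1=1$, while every other arm has $\omega_i=0$ and $N_i\ge KT$. At
$\varepsilon=c/\sqrt{KT}$ only the first arm contributes to the sum, so
$\Phi(\varepsilon)\le2Bc\sqrt{KT}$. In the same instance,
$\psi\ge4Bc\sqrt{mKT}$ and $\gamma\ge BKT$.

\section{Conclusion}

The regret bounds of \citet{zhou2025} need only one fact about the offline data:
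it caps the overestimate of arm $i$ at $u_i$. Integrating the usual online count
up to this cap gives the saving term directly, and the choice of the lower limit
selects the gap-dependent or a gap-independent bound. It would be interesting to
know whether variance-adaptive versions of hybrid CUCB admit an equally short
analysis.

\newpage
\appendix
\section*{Appendix}

\section{Technical Lemmas}

Write $w_{i,t}=\bar\mu_{i,t}-\mu_i$ for the overestimate of arm $i$. Define the
events
\begin{align*}
\cN_t&=\Bigl\{0\le w_{i,t}\le
\min\bigl\{1,\ c/\sqrt{T_{i,t-1}},\ u_i\bigr\}\ \text{ for all } i\Bigr\},\\
\cO_t&=\bigl\{r_{S_t}(\bar\mu_t)\ge\alpha\opt_{\bar\mu_t}\bigr\},
\qquad \cG_t=\cN_t\cap\cO_t .
\end{align*}
The first two lemmas are the usual concentration and optimism steps. The third
replaces the case analysis.

\begin{lemma}[Concentration]\label{lem:conc}
$\sum_{t=1}^T\Pr(\neg\cN_t)\le 1/(2m)$.
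\end{lemma}

\begin{proof}
Fix $i$, $t$ and one of the two indices. Let $k$ be the number of samples that
this index uses, and let $Z$ be their sum after each is centered at its own
mean, $\mu_i$ or $\mu_i^{\off}$. Hoeffding's lemma \citep{hoeffding1963} states
that $\E e^{\lambda(X-\E X)}\le e^{\lambda^2/8}$ for every $[0,1]$-valued $X$
and real $\lambda$. By this and identifiability, each offline sample and each
round multiplies $e^{\lambda Z-\lambda^2k/8}$ by a factor of conditional mean at
most $1$; the factor is $1$ when no sample is added. Hence
$\E e^{\lambda Z-\lambda^2k/8}\le1$. For fixed $j\ge1$, Markov's inequality with
$\lambda=\pm4\sqrt{2L_t/j}$ gives
\[
\Pr\bigl(k=j,\ |Z|>\sqrt{2jL_t}\bigr)\le2e^{-4L_t}.
\]
There are $2m$ indices, and $k$ has at most $t$ possible values for each. So,
outside an event of probability $4mt\,e^{-4L_t}=(4m)^{-3}t^{-11}$, every index
has $|Z|\le\sqrt{2kL_t}$. Then, with the respective $Z$ and $k\ge1$,
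\begin{align*}
\UCB_t(i)-\mu_i&=\frac Zk+\sqrt{\frac{2L_t}{k}}
\ \in\ \bigl[0,\ c/\sqrt{T_{i,t-1}}\,\bigr],\\
\UCB^{\mathrm S}_t(i)-\mu_i&=\frac Zk+\sqrt{\frac{2L_t}{k}}+\frac{N_i}{k}\omega_i
\ \in\ [0,\ u_i],
\end{align*}
where the second line uses $k\ge N_i$ and $\omega_i\ge0$. If $k=0$, the index
and its upper bound are both infinite. Since also $1-\mu_i\in[0,1]$, the event
$\cN_t$ holds. Finally, $\sum_t(4m)^{-3}t^{-11}\le1/(2m)$.
\end{proof}

\begin{lemma}[Optimism]\label{lem:opt}
We have $\Reg(T)\le B+\E\sum_{t=1}^T\I\{\cG_t\}\Delta_{S_t}$. On $\cG_t$, we
have $\Delta_{S_t}\le B\sum_ip_i^{S_t}w_{i,t}$.
\end{lemma}

\begin{proof}
Since $\Pr(\cO_t)\ge\beta$ and rewards are nonnegative,
\[
\Reg(T)\le\E\sum_{t=1}^T\I\{\cO_t\}\bigl(\alpha\opt_\mu-r_{S_t}(\mu)\bigr)
\le\E\sum_{t=1}^T\I\{\cO_t\}\Delta_{S_t}.
\]
On $\cO_t$,
\[
\alpha\opt_\mu-r_{S_t}(\mu)\le
\alpha\bigl(\opt_\mu-\opt_{\bar\mu_t}\bigr)
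+\bigl(r_{S_t}(\bar\mu_t)-r_{S_t}(\mu)\bigr).
\]
Condition~\ref{cond:tpm} gives $|r_S(\bar\mu_t)-r_S(\mu)|\le Bm$ for every $S$,
so the right side is at most $2Bm$. By Lemma~\ref{lem:conc}, the rounds in which
$\cN_t$ fails therefore contribute at most $B$ in expectation. If $\cN_t$ holds,
then $\bar\mu_t\ge\mu$. The first term is then at most $0$ by
Condition~\ref{cond:mono}, and the second is at most the nonnegative number
$B\sum_ip_i^{S_t}w_{i,t}$ by Condition~\ref{cond:tpm}.
\end{proof}

\begin{lemma}[Total excess of an arm]\label{lem:key}
For every arm $i$ and every $\varepsilon\in(0,\infty]$,
\begin{equation}\label{eq:key}
\E\sum_{t=1}^T\I\{\cN_t\}\,p_i^{S_t}\,(w_{i,t}-\varepsilon)_+
\le1+c^2\left(\frac1\varepsilon-\frac1{u_i}\right)_+ .
\end{equation}
Moreover, with $N_i(\varepsilon)=N_i(1-\omega_i/\varepsilon)_+^2$,
\begin{equation}\label{eq:convert}
c^2\left(\frac1\varepsilon-\frac1{u_i}\right)_+
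\le c\left(\frac c\varepsilon-\sqrt{N_i(\varepsilon)}\right)_+ .
\end{equation}
\end{lemma}

\begin{proof}
Both $\cN_t$ and $w_{i,t}$ are $\cF_t$-measurable, so we may replace $p_i^{S_t}$
by $\I\{i\in\tau_t\}$ in \eqref{eq:key}. The first round that triggers $i$
contributes at most $1$. In the later rounds that trigger $i$, the counter
$T_{i,t-1}$ takes distinct values $n\ge1$. These rounds contribute at most
\begin{align*}
\sum_{n\ge1}\Bigl(\min\Bigl\{\frac c{\sqrt n},u_i\Bigr\}-\varepsilon\Bigr)_+
&=\int_{\varepsilon<x<u_i}\#\Bigl\{n\ge1:\frac c{\sqrt n}>x\Bigr\}\,dx\\
&\le\int_{\varepsilon<x<u_i}\frac{c^2}{x^2}\,dx
=c^2\left(\frac1\varepsilon-\frac1{u_i}\right)_+ .
\end{align*}
Inequality \eqref{eq:convert} is immediate if $N_i=0$ or $\varepsilon\ge u_i$.
Otherwise it follows from
$\sqrt{N_i(\varepsilon)}\le\sqrt{N_i}\,(1-\omega_i/u_i)=c/u_i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dep}}

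\begin{proof}
We may assume that every $\Delta^i_{\min}$ is positive. Put
$\varepsilon_i=\Delta^i_{\min}/(2BK)$. Suppose that $\cG_t$ holds and
$\Delta_{S_t}>0$. Each of the at most $K$ arms in $\tilde S_t$ has
$\varepsilon_i\le\Delta_{S_t}/(2BK)$. Lemma~\ref{lem:opt} and the inequality
$w\le\varepsilon+(w-\varepsilon)_+$ therefore give
\[
\Delta_{S_t}\le\frac{\Delta_{S_t}}2
+B\sum_ip_i^{S_t}(w_{i,t}-\varepsilon_i)_+ .
\]
Thus $\Delta_{S_t}\le2B\sum_ip_i^{S_t}(w_{i,t}-\varepsilon_i)_+$, and this is
also true when $\Delta_{S_t}=0$. Summing over $t$ with Lemma~\ref{lem:opt} and
\eqref{eq:key}, we obtain
\[
\Reg(T)\le B+2Bm
+2Bc^2\sum_i\left(\frac1{\varepsilon_i}-\frac1{u_i}\right)_+ .
\]
Since $c^2=8L$, this proves \eqref{eq:dep-cap}. Since
$N_i(\varepsilon_i)=N_i'$, inequality \eqref{eq:convert} turns
\eqref{eq:dep-cap} into \eqref{eq:dep}.
\end{proof}

\section{Proof of Theorem~\ref{thm:indep}}

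Fix $\varepsilon\in(0,\infty)$. On $\cG_t$, Lemma~\ref{lem:opt} gives
$\Delta_{S_t}\le BK\varepsilon+B\sum_ip_i^{S_t}(w_{i,t}-\varepsilon)_+$. Summing
over $t$ as before yields $\Reg(T)\le\Phi(\varepsilon)+Bm+B$, which proves the
first assertion. It remains to evaluate $\Phi$ at two points.

\subsection{Proof of Bound \texorpdfstring{$\psi$}{psi}}

Take $\varepsilon=2c\sqrt{m/(KT)}$, so that $N_i(\varepsilon)=N_i''$. By
\eqref{eq:convert} and $8\sqrt{2L}=4c$,
\[
\Phi(\varepsilon)\le2Bc\sqrt{mKT}
+Bc\sum_i\Bigl(\tfrac12\sqrt{KT/m}-\sqrt{N_i''}\Bigr)_+\le\frac\psi2 .
\]

\subsection{Proof of Bound \texorpdfstring{$\gamma$}{gamma}}

If $\tau_*=0$, then $\gamma=\infty$. Otherwise take
$\varepsilon=\omega_{\max}+c/\sqrt{\tau_*}$. We have
$u_i\le\omega_{\max}+c/\sqrt{N_i}$, and translating an interval of positive
numbers to the right can only decrease the integral of $x^{-2}$ over it. Hence
\[
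c^2\left(\frac1\varepsilon-\frac1{u_i}\right)_+
\le\int_{c/\sqrt{\tau_*}<x<c/\sqrt{N_i}}\frac{c^2}{x^2}\,dx
=c\bigl(\sqrt{\tau_*}-\sqrt{N_i}\bigr)_+
\le\frac{c\,(\tau_*-N_i)_+}{\sqrt{\tau_*}} .
\]
The constraints that define $\tau_*$ give $\sum_i(\tau_*-N_i)_+\le KT$.
Therefore
\[
\Phi(\varepsilon)\le BKT\omega_{\max}+\frac{2BcKT}{\sqrt{\tau_*}}
=BKT\omega_{\max}+4BKT\sqrt{\frac{2L}{\tau_*}}\le\gamma .
\]
This completes the proof of Theorem~\ref{thm:indep}. \qed

\end{document}
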